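\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\td}{\tilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\SA}{\mathrm{Comp}_{\mathrm{SA}}}
\newcommand{\IFO}{\mathrm{Comp}_{\mathrm{IFO}}}
\allowdisplaybreaks

\title{Looking Twice: When Finite Sums Are Easier\\ than Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as SCSG differentiate a sampled function at two points, whereas stochastic approximation sees each sample once. We determine, up to universal constants, what the second look is worth when the cost may not depend on the sample size. The components are smooth, and their gradients have second moment at most $\rho\|\nabla f\|^2+\sigma^2$. For convex objectives the second look is worth nothing. We give a method with one evaluation per sample that is optimal even among methods with unlimited reuse; its cost grows as $\sqrt\rho$, where earlier accelerated methods pay $\rho$. For non-convex objectives the second look is worth a factor $\sqrt{\rho+\sigma^2/\eps^2}$. In particular, no method with one evaluation per sample improves on the $\eps^{-4}$ rate of SGD, even if the noise is additive and Gaussian and function values are exact.
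\end{abstract}

\section{Introduction}
Consider the finite-sum problem
\begin{equation}\label{eq:obj}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with smooth components and with $n$ too large for a full pass to be affordable. There are two ways to use a sampled index $i$. \emph{Stochastic approximation} (SA) evaluates $\nabla f_i$ at one point and moves on. Variance reduction evaluates it at two points and subtracts. Lei and Jordan \cite{SCSG} brought the second approach to this regime with SCSG, whose cost can be independent of $n$.

They also argued that finite sums are intrinsically easier than SA. Their evidence was that SCSG depends on the gradient variance at the optimum, $\cH$, while the classical bounds for stochastic gradient descent (SGD) depend on its supremum, $\cH^*$. This compares two upper bounds, and SGD can also be analyzed through $\cH$ \cite{MB,NSW}. To decide the matter one must fix a class of problems and compare the best algorithms under the two kinds of access.

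We do so for a growth condition that contains the heterogeneity measures discussed in \cite{SCSG}. The answer depends on whether $f$ is convex.

If it is, the two kinds of access are equally powerful. The new ingredient is an accelerated SA method. Under the strong growth condition with constant $\rho$ and with convex components, it needs $O(\sqrt{\rho/\eps})$ gradients in the range where acceleration is possible. The earlier bound is $O(\rho/\sqrt\eps)$ \cite{VBS}.

If $f$ is not convex, finite sums are polynomially easier. The new ingredient is a lower bound: SGD is optimal among all SA algorithms, even when every component is smooth. Non-convex SCSG \cite{NCSCSG} and its successors \cite{SPIDER,STORM} beat SGD with two evaluations per sample. Arjevani et al.\ \cite{ACD} asked whether one evaluation could suffice. It cannot.

Section \ref{sec:notation} defines the two models, reviews earlier work and gives the algorithm. Section \ref{sec:ana} states the results, and Section \ref{sec:hard} describes the hard instances. Section \ref{sec:disc} lists what remains open. The proofs are in the appendices.

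\section{Notation, Assumptions and Algorithm}\label{sec:notation}
Norms are Euclidean, $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The letters $c$ and $C$, and the symbols $O,\Omega,\Theta$, stand for positive universal constants. Algorithms start at the origin unless stated otherwise. We use the following assumptions, where $\rho\ge1$ and $\sigma\ge0$.
\begin{itemize}
\item[\textbf{A}1] Every $\nabla f_i$ is $L$-Lipschitz.
\item[\textbf{A}1$'$] $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\item[\textbf{A}2] $\frac1n\sum_i\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2+\sigma^2$ for all $x$.
\end{itemize}
Assumption \textbf{A}2 holds with $(\rho,\sigma^2)=(1,\cH^*)$. It holds with $(\mathcal G^2,0)$ under the strong growth condition $\max_i\|\nabla f_i\|\le\mathcal G\|\nabla f\|$. If the components are convex, \textbf{A}1 holds and $f$ is $\mu$-strongly convex, then it holds with $(2\kappa,2\cH)$, where $\kappa=L/\mu$. Indeed, Lemma \ref{lem:smooth} bounds its left side by $2\cH+4L(f(x)-f(x^*))$.

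We study three classes, all satisfying \textbf{A}2.
\begin{itemize}
\item $\F_1$: \textbf{A}1 holds, each $f_i$ is convex, and $f$ has a minimizer with $\|x^*\|^2\le\Delta_x$.
\item $\F_2$: \textbf{A}1$'$ holds, $f$ is convex, and $f$ has a minimizer with $\|x^*\|^2\le\Delta_x$.
\item $\F_3$: \textbf{A}1 holds and $f(0)-\inf f\le\Delta_f$.
\end{itemize}
The output $\hat x$ must satisfy $\E f(\hat x)-f(x^*)\le\eps$ on $\F_1$ and $\F_2$, and $\E\|\nabla f(\hat x)\|\le\eps$ on $\F_3$. We write
\[
K_x=\frac{L\Delta_x}{\eps},\qquad K_f=\frac{L\Delta_f}{\eps^2},\qquad B=\rho+\frac{\sigma^2}{\eps^2}.
\]

A call to the \emph{incremental first-order oracle} (IFO) takes a pair $(i,x)$ and returns $(f_i(x),\nabla f_i(x))$. A call to the \emph{SA oracle} takes only $x$. It draws a fresh uniform $i\in[n]$ and returns $(i,f_i(x),\nabla f_i(x))$. Let $\IFO(\F)$ be the least $T$ such that, for every $n$ and $d$, some randomized algorithm with at most $T$ IFO calls succeeds on all of $\F$. Define $\SA(\F)$ likewise. Algorithms know the parameters of the class, and their queries and outputs are unrestricted. Clearly $\IFO\le\SA$.

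\subsection{Related Works}
For convex objectives, Vaswani, Bach and Schmidt \cite{VBS} obtain the cost $O(\rho\sqrt{K_x})$ when $\sigma=0$. They need only $f$ to be smooth, and its smoothness constant may be smaller than our $L$. On $\F_1$, SGD costs $O(K_x+\sigma^2\Delta_x/\eps^2)$, which is optimal if only the variance at the optimum is bounded \cite{WS21}. Taken together, these give no acceleration on $\F_1$ once $\rho\ge\sqrt{K_x}$. A $\sqrt\rho$ rate for stochastic Nesterov acceleration was announced in \cite{MPS}, but a later version of that preprint flags an error in the proof. Square-root rates are known for least squares, in terms of a different condition number \cite{Jain}.

For non-convex objectives with $\rho=1$, SGD has cost of order $\eps^{-4}$ \cite{GL}. Reusing samples gives $\eps^{-10/3}$ \cite{NCSCSG} and $\eps^{-3}$ \cite{SPIDER,STORM,Prox}. Arjevani et al.\ \cite{ACD} prove an $\eps^{-4}$ lower bound, but their noise is not smooth in $x$. Under mean-square smoothness their bound is $\eps^{-3}$. This left the SA complexity of $\F_3$ between $\eps^{-3}$ and $\eps^{-4}$. Drori and Shamir \cite{DS} prove $\eps^{-4}$ lower bounds for methods of SGD type only.

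For the IFO, Peng, Tang and Jia \cite{PTJ} prove the bound $\Omega(n+\sqrt nK_f)$ under \textbf{A}1. The counterpart under a variance bound is listed as open in \cite{Prox}. Fresh and reused samples have also been compared for convex stationary points \cite{Foster} and for federated optimization \cite{Fed}.

\subsection{An Accelerated Method with One Evaluation per Sample}
\begin{algorithm}[h]
\caption{Accelerated Anchored Stochastic Gradient}\label{algo}
\textbf{Inputs:} Parameter $\lambda>0$, number of epochs $J$, initial iterate $\td x_0$.

\textbf{Procedure}
\begin{algorithmic}[1]
\State $m\gets\lceil72\rho\rceil$, \quad $\eta\gets2\lambda/m$, \quad $v_0\gets\td x_0$
\State Let $\omega_0,\dots,\omega_{m-1}$ sum to one, with $\omega_k\propto(1-2/m)^{-k}$
\For{$j=1,\dots,J$}
\State $\alpha_j\gets2/(j+1)$, \quad $x_0\gets(1-\alpha_j)\td x_{j-1}+\alpha_jv_{j-1}$
\For{$k=0,\dots,m-1$}
\State Draw $i_k\in[n]$ uniformly
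\State $x_{k+1}\gets x_k-\eta\big(\nabla f_{i_k}(x_k)+(x_k-x_0)/\lambda\big)$
\EndFor
\State $\td x_j\gets\sum_k\omega_kx_k$, \quad $v_j\gets v_{j-1}+(x_m-x_0)/\alpha_j$
\EndFor
\end{algorithmic}
\textbf{Output:} $\td x_J$.
\end{algorithm}

An epoch of Algorithm \ref{algo} uses $O(\rho)$ samples. Spent on one mini-batch, they would pay for a gradient step of size $1/L$. Spent sequentially, they pay for a proximal step of size $\rho/L$. The outer loop is an accelerated proximal point scheme with relative errors, as in \cite{MS}; see \cite{KM,RECAPP} for stochastic versions. The averaged iterate carries the function value and the last iterate carries the momentum. As a result, the subproblems need neither increasing accuracy nor debiasing.

Table \ref{tab} summarizes our results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Class & Range & $\SA$ & $\IFO$\\
\midrule
$\F_1$ (convex $f_i$) & $\rho\le cK_x$ & $\Theta\big(\sqrt{\rho K_x}+\sigma^2\Delta_x/\eps^2\big)$ & same order\\[2pt]
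$\F_2$ (convex $f$) & $\rho\le cK_x^2$ & $\Theta\big(\rho^{3/4}\sqrt{K_x}+\sigma^2\Delta_x/\eps^2\big)$ & same order\\[2pt]
$\F_3$ (non-convex) & $B\le K_f^2$, $K_f\ge C$ & $\Theta(BK_f)$ & $\Theta(\sqrt BK_f)$\\
\bottomrule
\end{tabular}
\caption{Complexity with and without reuse of samples. Each range contains all sufficiently small $\eps$.}\label{tab}
\end{table}

\section{Complexity Analysis}\label{sec:ana}
The convex results rest on one lemma, which says that an epoch is as good as an exact proximal step. Put $\bar\lambda=\rho/L$ on $\F_1$ and $\bar\lambda=\sqrt\rho/L$ on $\F_2$.

\begin{lemma}\label{lem:epoch}
Let $\lambda\le\bar\lambda$ and $\lambda'=\lambda(1-(1-2/m)^m)$. For an epoch started at $x_0$ and any fixed $u\in\R^d$,
\[
\E f\Big(\sum_k\omega_kx_k\Big)-f(u)\le\frac{\|x_0-u\|^2-\E\|x_m-u\|^2}{2\lambda'}+3\eta\sigma^2.
\]
\end{lemma}

The proof, in Appendix \ref{app:epoch}, uses \textbf{A}2 at only one point, the exact proximal point of $x_0$. The gradient there is small, so the noise there is small. This point plays the role of the SCSG snapshot, but the algorithm never has to visit it.

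\subsection{Convex Objectives}
\begin{theorem}\label{thm:upper}
On $\F_1$ and $\F_2$, Algorithm \ref{algo} with $\lambda\le\bar\lambda$ and a possibly random $\td x_0$ satisfies
\[
\E f(\td x_J)-f(x^*)\le\frac{3\,\E\|\td x_0-x^*\|^2}{\lambda J^2}+\frac{6\lambda J\sigma^2}{m}.
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
We have
\[
\SA(\F_1)=O\Big(\rho+\sqrt{\rho K_x}+\frac{\sigma^2\Delta_x}{\eps^2}\Big),\qquad
\SA(\F_2)=O\Big(\rho+\rho^{3/4}\sqrt{K_x}+\frac{\sigma^2\Delta_x}{\eps^2}\Big).
\]
If a problem in $\F_1$ is also $\mu$-strongly convex, with initial gap at most $\Delta_f$ and $\Delta_f\ge2\eps$, then restarting gives the cost
\[
O\Big((\rho+\sqrt{\rho\kappa})\log\frac{\Delta_f}\eps+\frac{\sigma^2}{\mu\eps}\Big).
\]
\end{corollary}

With $(\rho,\sigma^2)=(2\kappa,2\cH)$, the last bound recovers the $n$-free guarantee of SCSG. Any smaller valid $\rho$ gives acceleration. Reusing samples cannot improve the first two bounds.

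\begin{theorem}\label{thm:convexlower}
If $\rho\le cK_x$, then $\IFO(\F_1)=\Omega(\sqrt{\rho K_x}+\sigma^2\Delta_x/\eps^2)$. If $\rho\le cK_x^2$, then $\IFO(\F_2)=\Omega(\rho^{3/4}\sqrt{K_x}+\sigma^2\Delta_x/\eps^2)$.
\end{theorem}

In these ranges the additive $\rho$ in Corollary \ref{cor:upper} is dominated. This gives the first two rows of Table \ref{tab}.

\subsection{Non-Convex Objectives}
\begin{theorem}\label{thm:nonconvex}
If $K_f\ge C$ and $B\le K_f^2$, then
\[
\SA(\F_3)=\Theta(BK_f),\qquad \IFO(\F_3)=\Theta(\sqrt BK_f).
\]
The first rate is attained by SGD, and the second with two evaluations per sample.
\end{theorem}

Thus the second look saves a factor $\sqrt\rho$ under strong growth and a factor $\sigma/\eps$ under bounded variance. Further looks save nothing more. The lower bound for SA holds already for the simplest noise.

\begin{theorem}\label{thm:gauss}
Let $K_f\ge C$ and $\sigma\ge0$. Consider the oracle
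\[
x\mapsto\big(f(x),\ \nabla f(x)+\xi\big),\qquad \xi\sim N(0,\sigma^2I_d/d)\ \text{ independently at each call}.
\]
If $d$ is large enough, then for every randomized algorithm with at most $cK_f(1+\sigma^2/\eps^2)$ calls there is an $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta_f$ such that $\E\|\nabla f(\hat x)\|>\eps$.
\end{theorem}

\begin{corollary}\label{cor:linear}
Let $K_f\ge C$, and let $\F_{\rm lin}\subset\F_3$ consist of the sums with $f_i=f+\la z_i,\cdot\ra$ and $\|z_i\|\le\sigma$. Then
\[
\SA(\F_{\rm lin})=\Theta\big(K_f(1+\sigma^2/\eps^2)\big),\qquad \IFO(\F_{\rm lin})=O\big(K_f+\sigma^2/\eps^2\big).
\]
The second bound is attained by a single SCSG epoch of fixed length.
\end{corollary}

On this class the gap is quadratic: SCSG has cost of order $\eps^{-2}$, and every SA algorithm needs order $\eps^{-4}$.

\section{More Details on the Hard Instances}\label{sec:hard}
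As in \cite{CDHS,ACD}, the objective hides a chain of random directions $u_1,\dots,u_N$ that must be found in order. Additive noise does not protect the usual chain. One noisy gradient gives a vector $u_k+z$ with $z$ long but nearly orthogonal to the chain. Moving along this vector sets the $k$-th coordinate correctly and exposes $u_{k+1}$.

We therefore expose $u_{k+1}$ only to queries that, after removing the earlier directions, are close to $u_k$ \emph{in norm}. The algorithm must then average the noise away at every link. The difficulty is to impose this rule without creating stationary points.

Fix a non-increasing $C^2$ function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. For a noise level $s\ge0$ put
\[
\tau=1+\lfloor s^2/8\rfloor .
\]

\subsection{A Chain for the SA Oracle}
Let $N\ge2$, $M\ge1$, $a=1/(100\sqrt N)$ and $R=6(\sqrt N+M+1)$. Let $u_1,\dots,u_N$ be a uniformly random orthonormal system in $\R^d$. Write $y_k=\la u_k,x\ra$, and let $\Pi_k$ project onto the orthogonal complement of $u_1,\dots,u_{k-1}$.

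Set $M_k=1$ for $k<N$ and $M_N=M$. Define double wells by $W_k(0)=0$ and
\[
W_k'(y)=\begin{cases}y,&y\le a,\\ \max\{2a-y,\,-1,\,y-M_k\},&y\ge a.\end{cases}
\]
Define gates by
\[
w_1=x,\qquad w_{k+1}=\Pi_kx-u_k,\qquad h_k(x)=y_k\,\chi(5\|w_k\|).
\]
The hard function is
\begin{equation}\label{eq:F}
F(x)=\frac{\|x\|^2}2+\chi\Big(\frac{\|x\|}R\Big)H(x),\qquad
H(x)=\sum_{k=1}^N\Big(W_k(y_k)-\frac{y_k^2}2-\frac{h_k(x)}{50}\Big).
\end{equation}
Each well has its barrier at the very small value $2a$. Hence coordinates that rest on their barriers cannot close a gate, even if all of them do so at once.

\begin{proposition}\label{prop:geom}
The gradient of $F$ is $C$-Lipschitz, and $F(0)-\inf F\le N+M$. If $\|x\|\ge R$ or $y_N\le M-\frac12$, then $\|\nabla F(x)\|\ge1/100$.
\end{proposition}

We perturb $F$ to $F_z=F+\phi_z$ in one of two ways:
\begin{align}
\phi_z(x)&=\la z,x\ra,\label{eq:add}\\
\phi_z(x)&=\chi\Big(\frac{\|x\|}R\Big)\,\chi\Big(\frac{y_N}s\Big)\,\chi\Big(\frac{|\la z,x\ra|}{s^2}\Big)\la z,x\ra,\qquad s\ge1,\quad M=2s+1.\label{eq:loc}
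\end{align}
The second perturbation vanishes near the stationary points of $F$, as strong growth requires.

\begin{proposition}\label{prop:info}
Fix $N,M,s$ and either perturbation. Suppose the $t$-th query $x_t$ returns $F(x_t)$, $F_{z_t}(x_t)$ and $\nabla F_{z_t}(x_t)$, where the $z_t\sim N(0,s^2I_d/d)$ are independent. Then $P(\|\nabla F(\hat x)\|<1/100)\to0$ as $d\to\infty$, uniformly over algorithms with at most $(N-1)\tau$ queries.
\end{proposition}

\subsection{A Chain for the IFO}
A second evaluation cancels the noise above. Against the IFO we give each link its own noise and switch it on together with the signal. This costs a factor $1+s$ in smoothness, which is why the rate drops from $B$ to $\sqrt B$. Hiding a direction as a weak signal in many components is in the spirit of \cite{PTJ}. The smooth switch for the noise follows \cite{ACD}.

Let $x=(x^1,\dots,x^N)\in(\R^d)^N$, and let the $u_k$ now be independent uniform unit vectors in $\R^d$. Let $z_{ik}=\xi_{ik}-\frac1n\sum_j\xi_{jk}$, with independent $\xi_{ik}\sim N(0,s^2I_d/d)$. Put $\theta_0=1$, $\theta_k=\chi(5\|x^k-u_k\|)$ and $S_k=\sum_{l=k}^N\theta_l$. Define
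\begin{equation}\label{eq:G}
G_i(x)=\frac{\|x\|^2}2-\sum_{k=1}^N\theta_{k-1}\Big[12+\chi\Big(\frac{\|x^k\|}6\Big)\big\la u_k+\chi(2S_k)z_{ik},\,x^k\big\ra\Big].
\end{equation}
The average $G$ of the $G_i$ is given by the same formula with $z_{ik}=0$.

\begin{proposition}\label{prop:ifo}
\begin{enumerate}
\item[(1)] $G(0)-\inf G\le24N$, and $\|\nabla G(x)\|\ge1/5$ unless $\theta_N=1$.
\item[(2)] If all $\|z_{ik}\|\le2s$, then $\nabla G_i$ is $C(1+s)$-Lipschitz and $\|\nabla G_i-\nabla G\|\le Cs$. Moreover $\nabla G_i=\nabla G$ where $\theta_N=1$.
\item[(3)] Fix $N\ge2$, $s$ and $n\ge2\tau$. Then $P(\|\nabla G(\hat x)\|<1/5)\to0$ as $d\to\infty$, uniformly over algorithms with at most $(N-1)\tau$ IFO calls.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:disc}
When the cost may not depend on $n$, the advantage of finite sums proposed in \cite{SCSG} exists for our non-convex class and does not exist for our convex classes. Convexity allows a long proximal step, and the proximal point can stand in for the snapshot. Without convexity, no SA method can replace the second evaluation.

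The lower bounds are high-dimensional, and we have not tried to minimize $d$. The function \eqref{eq:F} has no Lipschitz Hessian. With one, SA attains $\eps^{-7/2}$ \cite{CM}, and our construction does not show that this is optimal for smooth noise. Finally, Algorithm \ref{algo} needs to know $\rho$, and we have not tested it numerically.

\appendix
\section{Lemmas}
Write $D_g(x,y)=g(x)-g(y)-\la\nabla g(y),x-y\ra$.

\begin{lemma}\label{lem:smooth}
Let $\nabla g$ be $L$-Lipschitz. If $g$ is convex, then $\|\nabla g(x)-\nabla g(y)\|^2\le2LD_g(x,y)$. If $g\ge0$, then $\|\nabla g\|^2\le2Lg$.
\end{lemma}
\begin{proof}
The first claim is \cite[Theorem 2.1.5]{Nes}. For the second, $0\le g(x-\nabla g(x)/L)\le g(x)-\|\nabla g(x)\|^2/(2L)$.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $u$ be uniform on the unit sphere of $\R^D$.
\begin{enumerate}
\item[(1)] For fixed $x$ and $b>0$, $P(|\la u,x\ra|\ge b)\le\|x\|^2/(b^2D)$.
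\item[(2)] Let each of $x_1,\dots,x_\tau$ be a function of the earlier values $\la u,x_t\ra$ and of randomness independent of $u$. Then $P(\min_t\|x_t-u\|\le2/5)\le e^{-0.9D}$ for $D\ge D_0(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is Chebyshev's inequality. For (2), fix the independent randomness. Orthonormalize the queries to get $q_1,\dots,q_\tau$, adding a new direction whenever a query lies in the earlier span. Given $\la u,q_1\ra,\dots,\la u,q_{t-1}\ra$, the vector $q_t$ is fixed, and the rest of $u$ is uniform on a sphere orthogonal to $q_1,\dots,q_{t-1}$. So the values $\la u,q_t\ra$ have the joint law of the first $\tau$ coordinates of $u$.

The squared distance from $u$ to the span of the $q_t$ is therefore $\mathrm{Beta}(\frac{D-\tau}2,\frac\tau2)$. It is at most $4/25$ with probability at most $C_\tau D^{\tau/2}(2/5)^{D-\tau}$, where $C_\tau$ depends only on $\tau$. Finally $\log(5/2)>0.9$.
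\end{proof}

\begin{lemma}\label{lem:change}
For laws $P\ll Q$ and any event $A$, $P(A)^2\le Q(A)\,\E_Q(dP/dQ)^2$. If $P=N(v,\Sigma)$ and $Q=N(0,\Sigma)$, then $\E_Q(dP/dQ)^2=\exp(v^\top\Sigma^{-1}v)$.
\end{lemma}
\begin{proof}
The first claim is the Cauchy--Schwarz inequality, and the second is a Gaussian integral.
\end{proof}

Likelihood-ratio moments are used for query lower bounds in \cite{SER}. Our chain lower bounds also use the following standard coupling. We run the algorithm against an \emph{ideal} oracle that answers from a truncated function. If every answer in this run equals the true answer, then by induction the true run is identical to it.

\section{One-Epoch Analysis}\label{app:epoch}
\begin{proof}[Proof of Lemma \ref{lem:epoch}]
Let $\Phi(x)=f(x)+\|x-x_0\|^2/(2\lambda)$, with minimizer $p$. The vector $g_k=\nabla f_{i_k}(x_k)+(x_k-x_0)/\lambda$ is conditionally unbiased for $\nabla\Phi(x_k)$. Since $\Phi$ is $(1/\lambda)$-strongly convex and $\eta/\lambda=2/m$,
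\[
\E\|x_{k+1}-u\|^2\le(1-2/m)\E\|x_k-u\|^2-2\eta\,\E(\Phi(x_k)-\Phi(u))+\eta^2\E\|g_k\|^2 .
\]
Put $q=(1-2/m)^m\le1/7$, and define
\begin{gather*}
\bar\Phi=\sum_k\omega_k\E\Phi(x_k),\qquad \Gamma=\bar\Phi-\Phi(p),\qquad \delta=\frac\eta2\sum_k\omega_k\E\|g_k\|^2,\\
S=\sum_k\omega_k\frac{\E\|x_k-x_0\|^2}{2\lambda},\qquad U=\frac{\|p-x_0\|^2}{2\lambda}=\frac\lambda2\|\nabla f(p)\|^2 .
\end{gather*}
Unrolling the recursion, and using $\eta\sum_k(1-2/m)^{m-1-k}=\lambda(1-q)=\lambda'$, gives
\begin{equation}\label{eq:unroll}
\E\|x_m-u\|^2\le q\|x_0-u\|^2-2\lambda'\big(\bar\Phi-\Phi(u)-\delta\big).
\end{equation}
We will show that $\delta\le S+3\eta\sigma^2$.

Let $\gamma_k=\Phi(x_k)-\Phi(p)=D_f(x_k,p)+\|x_k-p\|^2/(2\lambda)$. The average over $i$ of $\|\nabla f_i(x_k)-\nabla f_i(p)\|^2$ is at most $2L\gamma_k$ on $\F_1$, by Lemma \ref{lem:smooth}. On $\F_2$ it is at most $2\lambda L^2\gamma_k$. As $\lambda\le\bar\lambda$, both are at most $2\rho\gamma_k/\lambda$. Now decompose
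\[
g_k=\big(\nabla f_{i_k}(x_k)-\nabla f_{i_k}(p)\big)+\frac{x_k-p}\lambda+\big(\nabla f_{i_k}(p)-\nabla f(p)\big).
\]
The three conditional second moments are at most $2\rho\gamma_k/\lambda$, $2\gamma_k/\lambda$ and $2\rho U/\lambda+\sigma^2$, the last by \textbf{A}2. Since $\rho\ge1$ and $m\ge72\rho$,
\begin{equation}\label{eq:delta}
\delta\le\frac{3\rho\eta}\lambda(2\Gamma+U)+\frac32\eta\sigma^2\le\frac{2\Gamma+U}{12}+\frac32\eta\sigma^2 .
\end{equation}

Taking $u=p$ in \eqref{eq:unroll} gives $\Gamma\le\delta+U/6$. The inequality $\|p-x_0\|^2\le2\|x_k-x_0\|^2+2\|x_k-p\|^2$ gives $U\le2S+2\Gamma$. Together these yield $U\le3S+3\delta$ and $2\Gamma+U\le4S+6\delta$. Substituting in \eqref{eq:delta}, we get $\delta\le\frac23S+3\eta\sigma^2$.

By convexity, $\E f(\sum_k\omega_kx_k)\le\bar\Phi-S$. Also $2\lambda'\Phi(u)=2\lambda'f(u)+(1-q)\|x_0-u\|^2$. Inserting these facts and the bound on $\delta$ in \eqref{eq:unroll} proves the lemma.
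\end{proof}

\section{Analysis for Convex Objectives}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
In epoch $j$, condition on the past and apply Lemma \ref{lem:epoch} with $u=(1-\alpha_j)\td x_{j-1}+\alpha_jx^*$. Then $x_0-u=\alpha_j(v_{j-1}-x^*)$ and $x_m-u=\alpha_j(v_j-x^*)$. Write $\delta_j=\E f(\td x_j)-f(x^*)$ and $r_j=\E\|v_j-x^*\|^2$. By convexity,
\[
\frac{\delta_j}{\alpha_j^2}\le\frac{1-\alpha_j}{\alpha_j^2}\delta_{j-1}+\frac{r_{j-1}-r_j}{2\lambda'}+\frac{3\eta\sigma^2}{\alpha_j^2}.
\]
We have $\alpha_1=1$ and $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$. Summing gives $\delta_J\le2r_0/(\lambda'J^2)+3J\eta\sigma^2$. Finally, $\lambda'\ge6\lambda/7$ and $\eta=2\lambda/m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Take $\lambda=\bar\lambda\wedge\sqrt{m\Delta_x/(\sigma^2J^3)}$. The error is then at most
\[
\frac{3\Delta_x}{\bar\lambda J^2}+9\sigma\sqrt{\frac{\Delta_x}{mJ}},
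\]
and the cost is $mJ$. This proves the first two bounds.

Under strong convexity, an expected gap of at most $\gamma$ implies an expected squared distance of at most $2\gamma/\mu$. Halving $\gamma$ thus costs $O(\rho+\sqrt{\rho\kappa}+\sigma^2/(\mu\gamma))$. Sum over $\gamma=\Delta_f,\Delta_f/2,\dots$ down to $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convexlower}]
We take a direct sum, as in \cite{WS16}, of smoothed maximum functions, as in \cite{GN}.

\emph{One block.} Let $u_1,\dots,u_N$ be random orthonormal vectors and $R=10N^{3/2}$. Define
\[
g(x)=\max\Big\{\max_{k\le N}\big(\la u_k,x\ra-5k\big),\ 2\|x\|-3R\Big\},\qquad \Psi(x)=\min_y\Big(g(y)+\frac{\|y-x\|^2}2\Big).
\]
The function $g$ is convex and $2$-Lipschitz. So $\Psi$ is convex with $1$-Lipschitz gradient and satisfies $\Psi\ge g-2$. It has the same minimum and minimizers as $g$. Near $x$ it depends only on $g$ within distance $3$ of $x$. The point $-10N\sum_ku_k$ shows that $\min g\le-10N$. Hence all minimizers have norm at most $3R/2=15N^{3/2}$.

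The ideal oracle answers the $k$-th query to the block after deleting the terms with index above $k$. This is correct if $\|x\|\ge3R+3$, because the norm term then dominates within distance $3$. It is also correct if $|\la u_l,x\ra|\le1/4$ for all $l\ge k$, because $\frac12+3\sqrt2<5$.

By Lemma \ref{lem:sphere}(1), one of these conditions holds at every query, with probability tending to one as $d\to\infty$. In the same way, if the block receives fewer than $N$ queries, the output has $\|\hat x\|\ge3R+3$ or $|\la u_N,\hat x\ra|\le1/4$. Then $\Psi(\hat x)\ge-5N-3$, so the gap is at least $2N$.

\emph{Direct sum.} Let $r=\lfloor\rho\rfloor$. Take independent copies $\Psi_1,\dots,\Psi_r$ on orthogonal blocks and set $f_i(x)=\ell b^2\Psi_i(x^i/b)$, where $225rb^2N^3=\Delta_x$. Repeating each component equally often makes $n$ as large as desired. The $r$ gradients are orthogonal, so \textbf{A}2 holds with $(r,0)$. The sum lies in $\F_1$ if $\ell=L$, and in $\F_2$ if $\ell=\sqrt rL$.

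After at most $rN/2$ calls, at least half of the blocks have received fewer than $N$ queries. For large $d$ the expected gap is therefore at least $\ell b^2N/2=\ell\Delta_x/(450rN^2)$. This exceeds $\eps$ for $N=\lfloor\sqrt{\ell\Delta_x/(451r\eps)}\rfloor$, which is positive in the stated ranges. Thus $\Omega(\sqrt{r\ell\Delta_x/\eps})$ calls are needed.

\emph{The statistical term.} Let $h=16\eps/\Delta_x\le L$ and $\beta=h\sqrt{\Delta_x}/\sigma$. We may assume $\beta\le1/2$, since otherwise the term is $O(1)$. On $\R$ let $f_i(x)=hx^2/2-\xi_ix$ with $\xi_i=\pm\sigma$, so that \textbf{A}2 holds. Give a random sign to a random set of $\lfloor n(1+\beta)/2\rfloor$ indices, and the opposite sign to the rest. Then $|x^*|^2\le\Delta_x$ for large $n$.

As $n\to\infty$, the entries read become independent coins of bias $\pm\beta$. With at most $c/\beta^2$ of them, the output fails to have the sign of $x^*$ with probability at least $1/4$. Such an output has gap at least $(8-o(1))\eps$.
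\end{proof}

\section{Proof of Results in Section \ref{sec:hard}}
\begin{proof}[Proof of Proposition \ref{prop:geom}]
The definition shows that $W_k'$ is $1$-Lipschitz and has the following properties.
\begin{enumerate}
\item[(W1)] $|W_k'(y)-y|\le M_k$ and $W_k(y)\ge-M_k$ for all $y$.
\item[(W2)] $W_k'(y)\le a$ for $y\le M_k$.
\item[(W3)] If $|W_k'(y)|<1$, then $y$ is within $|W_k'(y)|+2a$ of $\{0,M_k\}$.
\end{enumerate}

The function $h_k=\la u_k,w_k\ra\chi(5\|w_k\|)$ is supported on $\{\|w_k\|\le2/5\}$. It satisfies $|h_k|\le1$, $\|\nabla h_k\|\le5$ and $\|\nabla^2h_k\|\le C$. These supports are disjoint: for $k<l$, the $k$-th forces $y_{l-1}\le2/5$ and the $l$-th forces $y_{l-1}\ge3/5$. So the same three bounds hold for $\sum_kh_k$.

It follows that $\nabla H$ is $C$-Lipschitz and $\|\nabla H\|\le R/6$. As $H(0)=0$, we have $|H|\le R^2/3$ on $\{\|x\|\le2R\}$. The cutoff $\chi(\|x\|/R)$ has gradient at most $2/R$ and Hessian at most $C/R^2$. By the product rule, $\nabla F$ is $C$-Lipschitz and $\|\nabla F(x)-x\|\le5R/6$. In particular $\|\nabla F(x)\|\ge1$ when $\|x\|\ge R$.

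Let $x^\perp$ be the part of $x$ orthogonal to all the $u_k$. Then
\begin{equation}\label{eq:inside}
\frac{\|x\|^2}2+H(x)=\frac{\|x^\perp\|^2}2+\sum_kW_k(y_k)-\frac1{50}\sum_kh_k(x)\ge-(N+M).
\end{equation}
The value $F(x)$ is a convex combination of \eqref{eq:inside} and $\|x\|^2/2$, and $F(0)=0$. This bounds $F(0)-\inf F$.

Finally, suppose that $\|x\|<R$, $y_N\le M-\frac12$ and $\|\nabla F(x)\|<1/100$. Near $x$ the function $F$ equals \eqref{eq:inside}, so
\[
\|x^\perp\|^2+\sum_kW_k'(y_k)^2\le0.11^2 .
\]
By (W3) there is $v=\sum_kv_ku_k$, with $v_k\in\{0,M_k\}$, such that $\|x-v\|\le0.11+2a\sqrt N<1/5$. The bound on $y_N$ forces $v_N=0$.

Let $k\le N$ be the least index with $v_k=\dots=v_N=0$. Then $w_k$ vanishes at $v$, so $\|w_k\|<1/5$ at $x$. Hence $\sum_lh_l=y_k$ near $x$, and (W2) gives
\[
\la u_k,\nabla F(x)\ra=W_k'(y_k)-\frac1{50}\le a-\frac1{50}\le-\frac1{100}.
\]
This is a contradiction.
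\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
Split the queries into stages $k=1,\dots,N-1$ of length $\tau$. In stage $k$ the ideal oracle keeps only the first $k$ summands of $H$. It leaves \eqref{eq:add} unchanged and replaces \eqref{eq:loc} by $\chi(\|x\|/R)\la z,x\ra$. Thus the ideal run up to the end of stage $k$ involves only $u_1,\dots,u_k$, the noise and the algorithm's own randomness.

For a query $x_t$ in stage $k$ of the ideal run, consider the following events.
\begin{enumerate}
\item[(E1)] $\|x_t\|\le2R$ and $\la u_l,x_t\ra\ge a$ for some $l>k$.
\item[(E2)] $\|x_t\|\le2R$ and $|\la z_t,x_t\ra|\ge s^2$. This event is needed only for \eqref{eq:loc}.
\item[(E3)] $\|\Pi_kx_t-u_k\|\le2/5$.
\end{enumerate}
If none occurs, the ideal answer is correct. This is clear when $\|x_t\|>2R$. Otherwise, near $x_t$ we have $W_l(y_l)=y_l^2/2$ for all $l>k$. The gate $h_{k+1}$ vanishes there because (E3) fails. For $l>k+1$, the gate $h_l$ vanishes because $y_{l-1}<a<3/5$. The two cutoffs dropped from \eqref{eq:loc} equal one.

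The probability of (E1) tends to zero by Lemma \ref{lem:sphere}(1). That of (E2) tends to zero because $\la z_t,x_t\ra$ has conditional variance $s^2\|x_t\|^2/d$.

For (E3), condition on $u_1,\dots,u_{k-1}$ and on the run before stage $k$. Then $u_k$ is uniform on the unit sphere of the range of $\Pi_k$. The truncated $H$ depends on $u_k$ only through $y_k$, since $w_1,\dots,w_k$ do not involve $u_k$. Its partial derivative in $y_k$ is
\[
W_k'(y_k)-y_k-\chi(5\|w_k\|)/50,
\]
which has modulus at most $2$ because $M_k=1$. Let $\beta_t$ be this derivative at $x_t$, multiplied by $\chi(\|x_t\|/R)$ in case \eqref{eq:add}. It is a function of $x_t$ and $\la u_k,x_t\ra$.

Put $\zeta_t=\beta_tu_k+z_t$. Since $\la z_t,x_t\ra=\la\zeta_t,x_t\ra-\beta_t\la u_k,x_t\ra$, the whole ideal answer is a function of
\[
x_t,\qquad \la u_k,x_t\ra,\qquad \zeta_t .
\]
The queries of the stage use only its first $\tau-1$ answers. Let $P$ be the joint law of $u_k$ and the corresponding $\zeta_t$. Let $Q$ be their law when $\zeta_t=z_t$ instead, with queries and answers formed by the same functions.

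Under $Q$ the algorithm learns about $u_k$ only through inner products. By Lemma \ref{lem:sphere}(2), the $Q$-probability that (E3) occurs in the stage is at most $e^{-0.9(d-N)}$. Given $u_k$ and the past, the two laws of $\zeta_t$ are Gaussians with covariance $s^2I/d$ whose means differ by at most $2$. Applying Lemma \ref{lem:change} one step at a time gives
\[
\E_Q(dP/dQ)^2\le\exp\big(4(\tau-1)d/s^2\big)\le e^{d/2}.
\]
(If $\tau=1$, then $P=Q$.) So the $P$-probability of (E3) in the stage is at most $e^{0.45N-0.2d}$.

A union bound over the finitely many queries shows that the true and ideal runs agree with probability tending to one. The ideal output does not involve $u_N$. By Lemma \ref{lem:sphere}(1), with probability tending to one it satisfies $\|\hat x\|\ge R$ or $\la u_N,\hat x\ra<a$. Proposition \ref{prop:geom} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ifo}]
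(1) In $G$ each bracket lies in $[0,24]$, which gives the first bound. If $\theta_N<1$, let $k$ be the first index with $\|x^k-u_k\|>1/5$. Then $\theta_{k-1}=1$.

If $\|x^k\|<6$, the $k$-th block of $\nabla G$ is $x^k-u_k$ plus a non-negative multiple of $-\nabla\theta_k$. The latter is a non-negative multiple of $x^k-u_k$, so the block has norm at least $1/5$. If $\|x^k\|\ge6$, then $\nabla\theta_k=0$ and the $k$-th bracket has gradient at most $5$. The block then has norm at least $1$.

(2) Each summand of $G$ involves at most two neighboring blocks and has Hessian at most $C$. Hence $\nabla G$ is $C$-Lipschitz. Write $G-G_i=\sum_k\Lambda_kb_k$, where
\[
\Lambda_k=\chi(2S_k),\qquad b_k=\theta_{k-1}\,\chi(\|x^k\|/6)\la z_{ik},x^k\ra .
\]
Fix $x$. Only the indices with $S_k\le1$ contribute near $x$. They form a final segment of $[N]$, on which $\sum_k\theta_{k-1}\le2$. Lemma \ref{lem:smooth} gives $\|\nabla\theta_l\|^2\le C\theta_l$. On this segment we therefore have
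\[
\sum_k|b_k|\le Cs,\qquad\sum_k\|\nabla b_k\|^2\le Cs^2,\qquad\|\nabla^2b_k\|\le Cs .
\]
The $\theta_l$ depend on different blocks, so $\|\nabla S_k\|^2\le CS_k$ and $\|\nabla^2S_k\|\le C$. Thus $\nabla\Lambda_k$ and $\nabla^2\Lambda_k$ are bounded by $C$.

Each block occurs in at most two of the $b_k$. So for any coefficients $|c_k|\le C$, both $\sum_kc_k\nabla b_k$ and $\sum_kc_k\nabla^2b_k$ have norm $O(s)$. Apply this with $c_k=\Lambda_k$, and with $c_k=\la\nabla\Lambda_k,v\ra$ for a unit vector $v$. The product rule then bounds the gradient and the Hessian of $G-G_i$ by $O(s)$. If $\theta_N=1$, then every $S_k\ge1$, so $\Lambda_k$ and $\nabla\Lambda_k$ vanish.

(3) Use stages of length $\tau$ again. In stage $k$ the ideal oracle sets $\theta_l\equiv0$ for $l\ge k$. The answer is correct unless $\|x^l-u_l\|\le2/5$ for some $l\ge k$. It depends only on the data of the earlier blocks and on $u_k+z_{ik}$. For $l>k$ the query is independent of $u_l$, and Lemma \ref{lem:sphere}(2) applies directly.

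For $l=k$, condition on the earlier blocks. The queries of the stage depend on at most $\tau-1$ distinct vectors $u_k+z_{ik}$. By exchangeability we may take their indices to be $1,\dots,\tau-1$. Given $u_k$, they are jointly Gaussian with mean $\mathbf 1\otimes u_k$ and covariance $\frac{s^2}d(I-\mathbf 1\mathbf 1^\top/n)\otimes I_d$.

Let $Q$ be the law in which this mean is zero. Since $1-(\tau-1)/n\ge1/2$, Lemma \ref{lem:change} gives $\E_Q(dP/dQ)^2\le e^{d/4}$. Under $Q$ the queries are independent of $u_k$. By Lemmas \ref{lem:sphere}(2) and \ref{lem:change}, some query of the stage comes within $2/5$ of $u_k$ with probability at most $e^{-0.3d}$.

So the two runs agree with probability tending to one. The ideal output is independent of $u_N$, and hence has $\theta_N=0$ with probability tending to one. Now apply (1).
\end{proof}

\section{Analysis for Non-Convex Objectives}
\subsection{Lower Bounds}
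We rescale as follows. If $\nabla\varphi$ is $\ell$-Lipschitz and $g>0$, then
\begin{equation}\label{eq:scale}
x\mapsto\frac{g^2\ell}L\,\varphi\Big(\frac{Lx}{g\ell}\Big)
\end{equation}
has an $L$-Lipschitz gradient. Gradients are multiplied by $g$, and values by $g^2\ell/L$.

In each proof we build a random instance. With probability above $1/2$, it is admissible and the output has $\|\nabla f(\hat x)\|\ge4\eps$. Some fixed admissible instance then has $\E\|\nabla f(\hat x)\|>\eps$.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Rescale \eqref{eq:F} and \eqref{eq:add} with $M=1$, $g=400\eps$ and $s=\sigma/g$. By Proposition \ref{prop:geom}, the initial gap is at most $\Delta_f$ for $N=\lfloor cK_f\rfloor$. By Proposition \ref{prop:info}, more than $(N-1)\tau=\Omega(K_f(1+\sigma^2/\eps^2))$ calls are needed.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:nonconvex} and Corollary \ref{cor:linear}]
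Since $(B-1)\eps^2=(\rho-1)\eps^2+\sigma^2$, assumption \textbf{A}2 follows from the condition
\begin{equation}\label{eq:suff}
\|\nabla f_i(x)-\nabla f(x)\|^2\le(B-1)\eps^2\cdot I\big(\|\nabla f(x)\|\ge\eps\big)\quad\text{for all }i,x.
\end{equation}
For Theorem \ref{thm:nonconvex} take $s=c_1\sqrt{B-1}$, where $c_1$ is a universal constant chosen small after all the others. Note that $s\le c_1K_f$.

\emph{The IFO.} Rescale \eqref{eq:G} with $g=20\eps$ and $\ell=C(1+s)$. As $d\to\infty$, all $\|z_{ik}\|\le2s$ with probability tending to one. Parts (1) and (2) of Proposition \ref{prop:ifo} then give \textbf{A}1 and \eqref{eq:suff}. The initial gap is at most $\Delta_f$ for $N=\lfloor cK_f/(1+s)\rfloor$, and $N\ge2$. By part (3), more than $(N-1)\tau=\Omega(\sqrt BK_f)$ calls are needed.

\emph{The SA oracle.} If $s<1$, then $B=O(1)$ and the IFO bound suffices. Otherwise use \eqref{eq:loc}. Its first two factors are bounded by one, with gradients $O(1/s)$ and Hessians $O(1/s^2)$. When $\|z\|\le2s$, the remaining factor has value $O(s^2)$, gradient $O(s)$ and Hessian $O(1)$. Hence $\|\nabla\phi_z\|\le Cs$ and $\|\nabla^2\phi_z\|\le C$. Moreover $\nabla\phi_z=0$ unless $y_N<2s$, and in that case $\|\nabla F\|\ge1/100$ by Proposition \ref{prop:geom}.

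Let $N=\lfloor cK_f\rfloor$ and $T=(N-1)\tau$. Draw $10T^2$ independent vectors $z\sim N(0,s^2I_d/d)$, and take the two components $F_z$ and $F_{-z}$ for each. Since $\phi_{-z}=-\phi_z$, their average is exactly $F$. Rescale with $g=400\eps$. As $d\to\infty$, all $\|z\|\le2s$ with probability tending to one, and then \textbf{A}1 and \eqref{eq:suff} hold. The initial gap is at most $\Delta_f$ because $M\le3c_1K_f$.

With probability at least $0.95$, the $T$ sampled indices belong to different pairs. Given such indices, the sampled noise vectors are independent Gaussians, and Proposition \ref{prop:info} applies. So $T=\Omega(BK_f)$ calls do not suffice.

For Corollary \ref{cor:linear}, use the same pairing with \eqref{eq:add}, $M=1$ and $s=\sigma/(800\eps)$.
\end{proof}

\subsection{Upper Bounds}
These are the arguments of \cite{GL,STORM}, adapted to \textbf{A}2. Each method returns a uniformly random point among $x_0,\dots,x_{T-1}$. It suffices to show that $\mathsf G=\sum_{t<T}\E\|\nabla f(x_t)\|^2$ is at most $T\eps^2$.

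\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:nonconvex} and Corollary \ref{cor:linear}]
\emph{SGD.} Take $\eta=1/(2LB)$. Smoothness and \textbf{A}2 give
\[
\E f(x_{t+1})\le\E f(x_t)-\tfrac34\eta\,\E\|\nabla f(x_t)\|^2+\tfrac14\eta\eps^2 .
\]
So $T\ge4BK_f$ suffices. On $\F_{\rm lin}$ we may take $\rho=1$.

\emph{Two evaluations per sample.} Consider any update $x_{t+1}=x_t-\eta\nu_t$, and put $e_t=\nu_t-\nabla f(x_t)$. Let $\mathsf V$ and $\mathsf E$ be the sums over $t<T$ of $\E\|\nu_t\|^2$ and $\E\|e_t\|^2$. Smoothness and the identity $2\la\nabla f(x_t),\nu_t\ra=\|\nabla f(x_t)\|^2+\|\nu_t\|^2-\|e_t\|^2$ give
\begin{equation}\label{eq:descent}
\mathsf G+(1-\eta L)\mathsf V\le2\Delta_f/\eta+\mathsf E .
\end{equation}

Let $m=\lceil8B\rceil$ and $\eta=1/(2L\sqrt m)$. Let $\nu_0$ be the average of $m$ sampled gradients at the origin. With a fresh index $i$ at each step, set
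\[
\nu_{t+1}=\nabla f_i(x_{t+1})+(1-1/m)\big(\nu_t-\nabla f_i(x_t)\big).
\]
Write $\xi_i=\nabla f_i-\nabla f$ and $\mathcal V=\frac1n\sum_i\|\xi_i\|^2$. Then $e_{t+1}-(1-1/m)e_t$ equals
\[
\xi_i(x_{t+1})/m+(1-1/m)\big(\xi_i(x_{t+1})-\xi_i(x_t)\big),
\]
which has conditional mean zero. Therefore
\[
\E\|e_{t+1}\|^2\le\Big(1-\frac1m\Big)\E\|e_t\|^2+\frac2{m^2}\E\mathcal V(x_{t+1})+2L^2\eta^2\E\|\nu_t\|^2 .
\]
Summing, and using \textbf{A}2 and $\E\|e_0\|^2=\mathcal V(0)/m$, gives
\[
\mathsf E\le\mathcal V(0)+\tfrac14(\mathsf G+T\eps^2)+\tfrac12\mathsf V .
\]

To bound $\mathcal V(0)$, let $y$ minimize $f(y)+\|y\|^2/(2\lambda)$ with $\lambda=\sqrt\rho/L$. Then $\|y\|^2\le2\lambda\Delta_f$ and $\nabla f(y)=-y/\lambda$. Hence
\[
\mathcal V(0)\le2\mathcal V(y)+2L^2\|y\|^2\le2\sigma^2+8\sqrt\rho L\Delta_f .
\]
Now \eqref{eq:descent} yields $\frac34\mathsf G\le12\sqrt mL\Delta_f+2\sigma^2+\frac14T\eps^2$. So $T\ge24\sqrt mK_f+4\sigma^2/\eps^2$ suffices. The cost $m+2T$ is $O(B+\sqrt BK_f)$, which is $O(\sqrt BK_f)$ when $B\le K_f^2$.

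\emph{One SCSG epoch on $\F_{\rm lin}$.} Let $\bar g$ be the average of $1+\lceil2\sigma^2/\eps^2\rceil$ sampled gradients at the origin, and let $\nu_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(0)+\bar g$. Then $e_t=\bar g-\nabla f(0)$ for every $t$, so $\mathsf E\le T\eps^2/2$. With $\eta=1/L$, inequality \eqref{eq:descent} shows that $T\ge4K_f$ suffices.
\end{proof}

\end{document}
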